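\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\indicator}[1]{\mathbf{1}\left[#1\right]}
\DeclareMathOperator{\Exp}{\mathbf{E}}

\begin{document}

\title{The sample complexity of problems solvable by statistical queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tolerance of a statistical query algorithm is commonly read as a sample
size: a problem solved by $k$ queries of tolerance $\tau$ should need about
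$\log(k)/\tau^2$ samples. We prove that this can fail exponentially, even when
the answer is a single bit. For every constant $\tau<1/2$ we construct a testing
problem that is solved by $k$ queries of tolerance $\tau$ and requires
$\Omega((k/\log k)^{1/3})$ samples, regardless of computation. The proof gives
two priors under which $n$ samples have exactly the same law, although
$O(n^3\log n)$ queries tell them apart. It follows that low-degree lower bounds
do not imply statistical query lower bounds when both hypotheses are composite.

We obtain a similar separation for learning projections under a family of
marginals. We also prove that there is no such separation when the task is to
identify the distribution exactly.
\end{abstract}

\section{Introduction}
\label{section:introduction}

\citet{Kearns} introduced algorithms that access a distribution only through
\emph{statistical queries}. Such an algorithm names a function with values in
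$[0,1]$ and receives its expectation, up to an adversarial error $\tau$ called
the tolerance. \citet{FGRVX} extended the model to general problems about
distributions, and it is now a standard source of evidence for gaps between
statistics and computation. In these applications the number $k$ of queries
stands for running time and $1/\tau^2$ stands for the number of samples.

There are two simple reasons to read tolerance in this way. If the queries are
non-adaptive, then $O(\log(k)/\tau^2)$ samples answer all of them. If the queries
are adaptive, but the task is to test one fixed distribution against a family of
alternatives, then $O(\log(k)/\tau^2)$ samples again solve the task. For general
problems, however, the best bound that is independent of the domain grows like
$\sqrt{k}$ \citep{DFHPRR,BNSSSU}. This leaves a basic question about the model.

\begin{quote}
If a testing problem can be solved by $k$ statistical queries of tolerance
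$\tau$, can it be solved from $\mathrm{poly}(\log k,1/\tau)$ samples?
\end{quote}

\citet{HU} and \citet{SU} showed that polynomially many samples are needed to
\emph{answer} $k$ adaptive queries. That does not settle the question. Their
queries come from an analyst who already knows the distribution. More
importantly, a test does not have to answer any queries. It only has to produce
the final bit, by any method. As far as we know, no lower bound beyond the
non-adaptive $\Omega(\log(k)/\tau^2)$ was known for any testing problem.

In this paper we answer the question in the negative. For every $n$ and every
constant $\tau<1/2$, we construct a testing problem that is solved by
$O(n^3\log n)$ queries of tolerance $\tau$, while $n$ samples give almost no
advantage over guessing (Theorem~\ref{theorem:separation}). The domain is a
Boolean cube of exponentially large dimension, and every query is a single
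coordinate. The range of $\tau$ is the largest possible, since an oracle with
tolerance $1/2$ may always answer $1/2$.

The theorem has two further consequences. Our algorithm uses $O(n)$ rounds of
adaptivity, so drawing a fresh sample for each round is optimal up to a
logarithmic factor, as a function of the number of rounds. Also, the two priors
in our lower bound agree exactly on every statistic of degree at most $n$. Hence
the implication from low-degree lower bounds to statistical query lower bounds,
which \citet{BBHLS} proved for a fixed null distribution, does not extend to two
composite hypotheses.

The situation is different when the algorithm has to recover the whole
distribution. We show that a family that can be identified exactly by $k$ queries
can be identified from $O(\log^2 k)$ samples when $\tau$ is constant
(Theorem~\ref{theorem:identification}). Table~\ref{table:bounds} collects the
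bounds.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\hline
Problem solved by $k$ queries & Samples & Source\\
\hline
One distribution against a family & $O(\log k)$ & folklore\\
Exact identification & $O(\log^2 k)$ & Theorem~\ref{theorem:identification}\\
A family against a family & $\widetilde O(k^{1/2})$ & \citet{DFHPRR}\\
A family against a family & $\widetilde\Omega(k^{1/3})$ & Theorem~\ref{theorem:separation}\\
\hline
\end{tabular}
\caption{\small Sample complexity of the hardest problem of each type, for
constant tolerance and with no restriction on the size of the domain.}
\label{table:bounds}
\end{table}

Section~\ref{section:related-work} discusses earlier results and
Section~\ref{section:preliminaries} sets up definitions and tools.
Section~\ref{section:testing} proves the separation for testing, and
Section~\ref{section:learning} transfers it to learning.
Section~\ref{section:identification} proves the upper bound for identification.
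Appendix~\ref{section:fixed-null} contains the folklore argument for a fixed null
distribution.

\section{Related work}
\label{section:related-work}

The cost of answering adaptive queries from one sample was first studied by
\citet{DFHPRR}. \citet{BNSSSU} sharpened their bounds to
$\widetilde O(\sqrt k/\tau^2)$ samples on any domain and
$\widetilde O(\sqrt{\log|\X|}\,\log(k)/\tau^3)$ samples on a finite domain $\X$.
\citet{HU} used the fingerprinting codes of \citet{Tardos} to defeat a mechanism
holding $n$ samples with $\widetilde O(n^3)$ queries. \citet{SU} reduced this to
$O(n^2)$. Our construction borrows the outline of the attack of Hardt and Ullman:
there are $n$ stages, and each spends about $n^2$ queries on a correlation score
in order to neutralize one sample. Our algorithm never traces a sample, and our
lower bound comes from an exact symmetry of a posterior distribution.

\citet{Elder} and \citet{NST} pointed out that the analyst in these attacks knows
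the distribution, and studied models without this advantage. They proved lower
bounds for a restricted family of mechanisms and for computationally bounded
mechanisms, respectively. These results also concern the task of answering every
query. An accurate mechanism yields a test, so a lower bound for tests applies to
mechanisms. A lower bound for mechanisms does not by itself say anything about
tests.

\citet{Feldman} characterized the statistical query complexity of general
problems, up to factors that depend on the domain. In
Section~\ref{section:identification} we use a standard device from this line of
work, which is to answer all queries according to a reference distribution
\citep{FGRVX,Feldman}. \citet{BBHLS} related statistical queries to low-degree
tests for problems with a fixed null distribution. The low-degree method has
since been applied to two composite hypotheses; see \citet{RSWY}.

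\citet{DKRZ} and \citet{DSS} showed that a sample can fail to locate one special
coordinate among many independent ones, so that a class is easy to learn when the
marginal is known and hard when it is not. \citet{GPS} quantified this for
projections and handled improper learners by computing the posterior. We use
their family of marginals in Section~\ref{section:learning}. The proof in
Section~\ref{section:testing} also hides the informative coordinates among
exponentially many decoys. Here the decoys must be arranged so that a few queries
can avoid them.

\section{Preliminaries}
\label{section:preliminaries}

Domains are finite, apart from an auxiliary one in Section~\ref{section:testing}.
A \emph{query} on a domain $\X$ is a function $q:\X\to[0,1]$. For a distribution
$P$ over $\X$ we write $P(q)=\Exp_{x\sim P}[q(x)]$. A \emph{$\tau$-oracle} for
$P$ answers each query $q$ with a number within $\tau$ of $P(q)$. Its answers may
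depend arbitrarily on $P$ and on all queries submitted so far. A \emph{query
algorithm} is a randomized algorithm with private coins whose only access to $P$
is such an oracle. It uses $r$ \emph{rounds} if it submits its queries in $r$
batches. Throughout, $\tau\in(0,1/2)$.

Let $\P_+$ and $\P_-$ be families of distributions. We identify the signs $\pm$
with the numbers $\pm1$. A query algorithm \emph{tests} $(\P_+,\P_-)$ with
tolerance $\tau$ if, for each sign $b$, each $P\in\P_b$ and each $\tau$-oracle
for $P$, it outputs $b$ with probability at least $2/3$. It \emph{identifies} a
family $\P$ if, for each $P\in\P$ and each $\tau$-oracle for $P$, it outputs $P$
with probability at least $2/3$. We use the same words for algorithms that
receive i.i.d.\ samples from $P$. These algorithms may be randomized, they know
the families, and their running time is not restricted.

Let $\Phi$ be the standard normal distribution function, and recall that
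$\Phi(-y)\le\frac12e^{-y^2/2}$ for $y\ge0$. Entropy $H$ and mutual information
$I$ are measured in nats.

The separation uses three elementary facts. The first is the standard maximal
form of Hoeffding's inequality. The second is the formula for a Gaussian
posterior. The third says that even a very inaccurate answer locates the mean of
a Gaussian up to a constant.

\begin{proposition}[Maximum of averages]
\label{proposition:maximum}
Suppose that each of $A_1,\dots,A_M$ is an average of $R$ independent random
variables with values in $[0,1]$ and mean at most $p$. Then
$\Exp[\max_i A_i]\le p+\sqrt{\ln(M)/(2R)}$.
\end{proposition}

\begin{proposition}[Gaussian posterior]
\label{proposition:posterior}
Let $v,w>0$ and $y_1,\dots,y_m\in\R$. Suppose that $G$ has density proportional to
$$
\exp\left(-\frac{g^2}{2v}-\sum_{i=1}^m\frac{(y_i-g)^2}{2w}\right).
$$
Then $(m+w/v)G-\sum_{i=1}^m y_i$ is Gaussian with mean zero and positive variance.
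\end{proposition}

\begin{proof}
Completing the square shows that $G$ is Gaussian with mean $\sum_i y_i/(m+w/v)$
and variance $w/(m+w/v)$.
\end{proof}

\begin{proposition}[Coarse answers]
\label{proposition:coarse}
Let $\eta=\frac12-\tau$ and $z=\sqrt{2\ln(2/\eta)}$. Suppose that
$0\le\beta<\eta/2$ and $|a-(1-\beta)\Phi(y)|\le\tau$. If $a\ge\frac12$, then
$y>-z$. If $a<\frac12$, then $y<z$.
\end{proposition}

\begin{proof}
We have $\Phi(-z)\le\eta/4$. If $y\le-z$, then $a\le\eta/4+\tau<\frac12$. If
$y\ge z$, then $a\ge1-\beta-\eta/4-\tau>\frac12$.
\end{proof}

\section{Testing}
\label{section:testing}

Fix $\tau\in(0,1/2)$ and an integer $n\ge1$. In this section, constants in
asymptotic notation depend only on $\tau$. Let $\eta$ and $z$ be as in
Proposition~\ref{proposition:coarse}, and note that $z>1$. Put
$$
\xi=\frac1{400n},\qquad \sigma=8z,\qquad
\Lambda=\frac{11z^2}{\eta\xi},\qquad \lambda=\sqrt{2\ln(1/\xi)} .
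$$
Let $d$ be the smallest positive integer such that
\begin{equation}
\label{equation:d}
\frac{\sqrt d}{32z}>nz+(n+\Lambda)\lambda ,
\end{equation}
and put
$$
T=\lceil9z\sqrt d\,\rceil,\qquad
R=\left\lceil\frac{\ln\left(2^d(T+1)\right)}{2\xi^2}\right\rceil .
$$
Then $d=O(n^2\log(2n))$, $T=O(d)$ and $d\ge\Lambda\ge10/\xi$. A \emph{slot} is a
triple $\ell=(u,t,\rho)$ consisting of a unit vector $u\in\{\pm1/\sqrt d\}^d$, a
location $t\in\{0,1,\dots,T\}$ and an index $\rho\in\{1,\dots,R\}$.

The data points are nested objects that we call records. A \emph{record of level
$0$} is a sign. A \emph{record of level $m\ge1$} consists of a vector $x\in\R^d$
and one entry for each slot. An entry is either empty or a record of level $m-1$.

A distribution over records is specified by a sign and a seed. A \emph{seed of
level $0$} is empty. A \emph{seed of level $m\ge1$} is a tuple
$\omega=(\theta,(g_\ell,\omega_\ell)_\ell)$, where $\theta\in\R^d$ and, for each
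slot $\ell$, $g_\ell$ is a real number and $\omega_\ell$ is a seed of level
$m-1$. In a \emph{random seed} these components are independent,
$\theta\sim N(0,\sigma^2I_d)$, each $g_\ell\sim N(0,1)$, and each $\omega_\ell$
is a random seed. Given a seed of level $m\ge1$ and a slot $\ell=(u,t,\rho)$,
define
\begin{equation}
\label{equation:Z}
Z_\ell=(m+\sigma^{-2})\ip u\theta-mt-(m+\Lambda)g_\ell,
\qquad
s_\ell=\begin{cases}+1&\text{if $Z_\ell>0$,}\\-1&\text{otherwise.}\end{cases}
\end{equation}

We now define a distribution $P^m_{\omega,b}$ over records of level $m$, for
$0\le m\le n$. The distribution $P^0_{\omega,b}$ is concentrated on $b$. For
$m\ge1$, a record is drawn from $P^m_{\omega,b}$ in three steps.
\begin{enumerate}
\item Draw $x\sim N(\theta,I_d)$.
\item Independently for each slot $\ell=(u,t,\rho)$, declare the slot
\emph{filled} with probability
$$
p_\ell(x)=\exp\left(-\frac{(\ip ux-t-g_\ell)^2}{2\Lambda}\right).
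$$
\item In each filled slot $\ell$, place an independent draw from
$P^{m-1}_{\omega_\ell,\,bs_\ell}$. Leave the other slots empty.
\end{enumerate}

Each slot therefore holds a smaller instance of the problem, whose sign is either
$b$ or the decoy $-b$. The quantity $Z_\ell$ is designed to look different to a
sample and to a query algorithm. A sample of $m$ records can read the sign in a
slot only if all $m$ records fill it. Conditioning on this event shifts $g_\ell$
by exactly the amount that makes $Z_\ell$ symmetric around zero. A query
algorithm, on the other hand, can find $u$ correlated with $\theta$ and $t$ close
to $\ip u\theta$. For such a slot, $Z_\ell$ is typically dominated by the
positive term $\sigma^{-2}\ip u\theta$, and nearly every record fills the slot.
The next two lemmas make these statements precise.

\begin{lemma}[Samples reveal nothing]
\label{lemma:hiding}
Let $0\le j\le m\le n$. Draw a random seed $\omega$ of level $m$, and then draw
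$j$ independent records from $P^m_{\omega,b}$. The joint law of the records is
the same for $b=+1$ and $b=-1$.
\end{lemma}

\begin{proof}
We use induction on $m$. There is nothing to prove for $m=0$. Let $m\ge1$. It
suffices to treat $j=m$, since the other cases are marginals of this one.

Let $x_1,\dots,x_m$ be the vectors of the records, and let
$B_\ell\subseteq\{1,\dots,m\}$ be the set of records that fill slot $\ell$. Write
$V=(x_1,\dots,x_m,(B_\ell)_\ell)$. The joint law of $V$, $\theta$ and
$(g_\ell)_\ell$ does not involve $b$. Call a slot \emph{full} if $|B_\ell|=m$.

Condition on $V$, $\theta$ and $(g_\ell)_\ell$. The seeds $\omega_\ell$ are still
independent random seeds, so the contents of different slots are independent. The
content of slot $\ell$ consists of $|B_\ell|$ independent draws from
$P^{m-1}_{\omega_\ell,\,bs_\ell}$, and its law depends only on $|B_\ell|$ and
$bs_\ell$. If the slot is not full, then by the induction hypothesis this law
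does not depend on $bs_\ell$. Hence the $m$ records can be generated from
$$
V\qquad\text{and}\qquad(bs_\ell)_{\ell\text{ full}}
$$
by a randomized procedure that does not use $b$. It remains to show that, given
$V$, the vector $(s_\ell)_{\ell\text{ full}}$ has the same law as its negative.

Given $V$, the joint density of $\theta$ and $(g_\ell)_\ell$ is proportional to
$$
\exp\left(-\frac{\|\theta\|_2^2}{2\sigma^2}-\sum_{i=1}^m\frac{\|x_i-\theta\|_2^2}{2}\right)
\cdot\prod_\ell\left(e^{-g_\ell^2/2}\prod_{i\in B_\ell}p_\ell(x_i)
\prod_{i\notin B_\ell}\bigl(1-p_\ell(x_i)\bigr)\right).
$$
The only one of these variables that appears in $p_\ell(x_i)$ is $g_\ell$. So
$\theta$ and all the $g_\ell$ are conditionally independent. By
Proposition~\ref{proposition:posterior}, applied to each coordinate with
$v=\sigma^2$ and $w=1$, the vector
$$
Y=(m+\sigma^{-2})\theta-\sum_{i=1}^m x_i
$$
is conditionally Gaussian with mean zero. For a full slot $\ell=(u,t,\rho)$, the
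product over $i\notin B_\ell$ is empty. The same proposition with $v=1$ and
$w=\Lambda$ shows that
$$
Y_\ell=(m+\Lambda)g_\ell-\sum_{i=1}^m\bigl(\ip u{x_i}-t\bigr)
$$
is conditionally Gaussian with mean zero and positive variance. By
\eqref{equation:Z},
$$
Z_\ell=\ip uY-Y_\ell .
$$
Thus, given $V$, the vector $(Z_\ell)_{\ell\text{ full}}$ is jointly Gaussian
with mean zero, and almost surely none of its coordinates vanishes. Its vector of
signs therefore has the same law as its negative.
\end{proof}

\begin{lemma}[Queries reveal the sign]
\label{lemma:queries}
There are a query algorithm and a non-negative function $F_n$ on seeds of level
$n$ with the following properties. The algorithm makes $n(d+T+1)+1$ queries in
$2n+1$ rounds, all taken from a fixed finite set of $\{0,1\}$-valued functions.
For every $\omega$, every $b$ and every $\tau$-oracle for $P^n_{\omega,b}$, its
output differs from $b$ with probability at most $F_n(\omega)$. For a random
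seed, $\Exp[F_n(\omega)]\le1/100$.
\end{lemma}

\begin{proof}
The algorithm maintains a list of slots, initially empty. Given a record of level
$n$, we open the first slot on the list, then open the second slot inside the
record found there, and so on. If we meet an empty slot, the record is
\emph{lost}. Otherwise we arrive at the \emph{current record}. To \emph{ask
about} an event means to submit the indicator that the record is not lost and the
current record satisfies the event. An answer counts as ``yes'' if it is at least
$1/2$, and as ``no'' otherwise.

The algorithm repeats the following steps $n$ times. Here $x$ is the vector of
the current record.
\begin{enumerate}
\item For $j=1,\dots,d$, ask about $x[j]>0$. Set $u[j]=1/\sqrt d$ on yes and
$u[j]=-1/\sqrt d$ on no.
\item For $t'=0,\dots,T$, ask about $\ip ux>t'$. Let $t$ be the largest $t'$ with
answer yes, or $0$ if there is none.
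\item Draw $\rho$ uniformly from $\{1,\dots,R\}$ and append $(u,t,\rho)$ to the
list.
\end{enumerate}
At the end the current record is a sign. The algorithm asks whether it equals
$+1$, and outputs $+1$ on yes and $-1$ on no. The claims about the number and the
form of the queries are immediate.

Call $\theta$ \emph{typical} if $\sigma d/2\le\|\theta\|_1\le\sigma d$. Let
$$
h(g)=\indicator{g>\lambda}+\frac{1+8z^2+2g^2}{\eta\Lambda} .
$$
Define $F_0=0$ and, for a seed of level $m\ge1$,
\begin{equation}
\label{equation:F}
F_m(\omega)=\indicator{\theta\text{ is not typical}}
+\max_{u,t}\ \frac1R\sum_{\rho=1}^R
\min\bigl\{1,\ h(g_{(u,t,\rho)})+F_{m-1}(\omega_{(u,t,\rho)})\bigr\} .
\end{equation}

We prove the following claim by induction on $m$. Suppose that $m$ repetitions
remain, that with the present list a record is lost with probability $\beta$, and
that otherwise the current record has law $P^m_{\omega,b}$. Then, conditionally
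on the interaction so far,
\begin{equation}
\label{equation:claim}
\Pr[\text{output}\ne b]\le\frac{2\beta}\eta+F_m(\omega) .
\end{equation}
We may assume that $\beta<\eta/2$, since otherwise the bound is at least $1$.

Let $m=0$. The last query has expectation $1-\beta$ if $b=+1$, and $0$ if $b=-1$.
Since $1-\beta-\tau>\frac12>\tau$, the output is correct.

Let $m\ge1$. We may also assume that $\theta$ is typical. The $j$-th query in
Step 1 has expectation $(1-\beta)\Phi(\theta[j])$. By
Proposition~\ref{proposition:coarse}, the signs of $u[j]$ and $\theta[j]$ can
disagree only if $|\theta[j]|<z$. In either case
$\sqrt d\,u[j]\theta[j]\ge|\theta[j]|-2z$. Writing $\mu=\ip u\theta$ and using
$\sigma=8z$, we get
\begin{equation}
\label{equation:mu}
2z\sqrt d\le\frac{\|\theta\|_1-2zd}{\sqrt d}\le\mu
\le\frac{\|\theta\|_1}{\sqrt d}\le8z\sqrt d .
\end{equation}
The query for $t'$ in Step 2 has expectation $(1-\beta)\Phi(\mu-t')$. By
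\eqref{equation:mu} we have $\mu\ge z$ and $\mu-T\le-z$, so the answer is yes for
$t'=0$ and no for $t'=T$. Hence the answer is yes for $t$ and no for $t+1$.
Proposition~\ref{proposition:coarse} gives
\begin{equation}
\label{equation:t}
-z<\mu-t<z+1\le2z .
\end{equation}

Consider any $\rho$, and let $\ell=(u,t,\rho)$. If $g_\ell\le\lambda$, then
\eqref{equation:mu}, \eqref{equation:t} and \eqref{equation:d} imply
$$
Z_\ell=\frac{\mu}{\sigma^2}+m(\mu-t)-(m+\Lambda)g_\ell
\ge\frac{\sqrt d}{32z}-nz-(n+\Lambda)\lambda>0 .
$$
In this case $s_\ell=+1$. So, after $\ell$ is appended, the current record has
law $P^{m-1}_{\omega_\ell,b}$ given that the record is not lost. Next,
$\ip ux\sim N(\mu,1)$ and $1-e^{-y}\le y$. Thus a record drawn from
$P^m_{\omega,b}$ leaves slot $\ell$ empty with probability
$$
\Exp[1-p_\ell(x)]\le\frac{1+(\mu-t-g_\ell)^2}{2\Lambda}
\le\frac{1+8z^2+2g_\ell^2}{2\Lambda} .
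$$
Appending $\ell$ increases $\beta$ by at most this amount. By the induction
hypothesis, and since probabilities are at most $1$, the probability of a wrong
output given $\ell$ is at most
$$
\frac{2\beta}\eta+\min\bigl\{1,\ h(g_\ell)+F_{m-1}(\omega_\ell)\bigr\} .
$$
This bound also holds when $g_\ell>\lambda$, because the minimum then equals $1$.
The index $\rho$ is drawn after $u$ and $t$ have been determined. Averaging over
$\rho$ proves \eqref{equation:claim}. The case $m=n$, $\beta=0$ is the error
bound in the lemma.

It remains to bound $\Exp[F_m]$ for a random seed. The variables $|\theta[j]|$
are independent, with mean $\sigma\sqrt{2/\pi}\in(0.7\sigma,0.8\sigma)$ and
variance less than $0.4\sigma^2$. By Chebyshev's inequality, $\theta$ fails to be
typical with probability at most $10/d\le\xi$. For $g\sim N(0,1)$,
$$
\Exp[h(g)]\le e^{-\lambda^2/2}+\frac{3+8z^2}{\eta\Lambda}\le2\xi .
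$$
The maximum in \eqref{equation:F} is over $2^d(T+1)$ averages, each of $R$
independent terms in $[0,1]$ with mean at most $2\xi+\Exp[F_{m-1}]$. By
Proposition~\ref{proposition:maximum} and the choice of $R$, its expectation is
at most $3\xi+\Exp[F_{m-1}]$. Therefore $\Exp[F_m]\le4\xi+\Exp[F_{m-1}]$, and
$\Exp[F_n]\le4n\xi=1/100$.
\end{proof}

The main theorem follows by reducing the error probability and passing to a
finite domain.

\begin{theorem}[Separation]
\label{theorem:separation}
Let $\tau,\delta\in(0,1/2)$ and $n\ge1$. There exist a dimension $D$ and two
families $\P_+,\P_-$ of distributions over $\{0,1\}^D$ with the following
properties.
\begin{enumerate}
\item A query algorithm tests $(\P_+,\P_-)$ with tolerance $\tau$, using
$O(n^3\log(2n)\log(1/\delta))$ queries in $O(n\log(1/\delta))$ rounds. Every
query is a coordinate.
\item There are random distributions $\mathbf P_+$ and $\mathbf P_-$ such that
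$\mathbf P_b\in\P_b$ with probability at least $1-\delta$, and the joint law of
$n$ independent draws from $\mathbf P_b$, averaged over $\mathbf P_b$, does not
depend on $b$.
\item Every algorithm that receives $n$ samples errs with probability at least
$\frac12-\delta$ on some member of $\P_+\cup\P_-$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $J$ be the smallest odd positive integer with $3\cdot5^{-J}\le\delta$. Draw
independent random seeds $\omega^1,\dots,\omega^J$ of level $n$, and consider the
product distribution
$$
P^n_{\omega^1,b}\times\dots\times P^n_{\omega^J,b} .
$$
By Lemma~\ref{lemma:hiding} and independence of the seeds, the law of $n$ draws
from it does not depend on $b$.

Run the algorithm of Lemma~\ref{lemma:queries} on the $J$ components one after
another, with fresh coins, and output the majority. Fix the seeds and any
$\tau$-oracle. Conditionally on the earlier runs, run $j$ is wrong with
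probability at most $F_n(\omega^j)$. Hence the majority is wrong with probability
at most
$$
G=\sum_{\substack{U\subseteq\{1,\dots,J\}\\|U|=(J+1)/2}}\ \prod_{j\in U}F_n(\omega^j) .
$$
The seeds are independent, so $\Exp[G]\le2^J100^{-J/2}=5^{-J}$. By Markov's
inequality, $G\le1/3$ with probability at least $1-\delta$.

Let $q_1,\dots,q_D$ be all the queries that this algorithm can ever submit. Let
$\mathbf P_b$ be the image of the product distribution under the map
$(q_1,\dots,q_D)$, which takes values in $\{0,1\}^D$. Each query becomes a
coordinate with the same expectation, and the laws of $n$ draws remain equal.
Define $\P_b$ as the set of distributions over $\{0,1\}^D$ on which the algorithm
outputs $b$ with probability at least $2/3$ for every $\tau$-oracle. Then Part 1
holds by definition. Part 2 holds because $\mathbf P_b\in\P_b$ whenever
$G\le1/3$.

For Part 3, choose $b$ uniformly and draw $n$ samples from $\mathbf P_b$. The
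samples are independent of $b$, so any algorithm errs with probability $1/2$. The
event $\mathbf P_b\notin\P_b$ contributes at most $\delta$ to this probability.
\end{proof}

Taking $\delta=1/10$ gives the following statement.

\begin{corollary}[Samples versus queries and rounds]
\label{corollary:queries}
Fix $\tau\in(0,1/2)$. For every sufficiently large $k$, there is a testing
problem that is solved by $k$ queries of tolerance $\tau$ and requires
$\Omega((k/\log k)^{1/3})$ samples. For every sufficiently large $r$, there is a
testing problem that is solved by $O(r^3\log r)$ queries of tolerance $\tau$ in
$r$ rounds and requires $\Omega(r)$ samples.
\end{corollary}

The second bound is tight up to a factor $O(\log r)$. Indeed, by Hoeffding's
inequality, a fresh batch of $O(\log r)$ samples in each round answers all the
queries with high probability.

Part 2 of the theorem and linearity of expectation give a statement about
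arbitrarily large samples.

\begin{corollary}[Low-degree statistics]
\label{corollary:low-degree}
Let $N\ge n$, and let $f$ be a function of $N$ samples that is a sum of terms,
each depending on at most $n$ of the samples. For example, $f$ can be any
polynomial of degree at most $n$ in the $ND$ observed bits. Then $f$ has the same
expectation whether the samples are drawn from $\mathbf P_+$ or from
$\mathbf P_-$.
\end{corollary}

\section{Learning}
\label{section:learning}

Theorem~\ref{theorem:separation} lets us append features to a data point that
carry a message to a query algorithm and carry nothing to an algorithm with $n$
samples. In this section the message is the name of the marginal distribution.

A learner for a class $C$ and a family $\Q$ of marginals has access to the
distribution of $(x,c(x))$, where $x\sim Q$, and both $Q\in\Q$ and $c\in C$ are
unknown. It may output any Boolean function $f$. The \emph{error} of $f$ is
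$\Pr_{x\sim Q}[f(x)\ne c(x)]$. The \emph{projection} $c_i$ is the function
$c_i(x)=x[i]$. Constants in this section depend only on $\epsilon$.

\begin{theorem}[Separation for learning]
\label{theorem:learning}
Let $\epsilon\in(0,1/4)$ and $n\ge1$. There exist a Boolean cube, a class $C$ of
projections on it, and a family $\Q$ of marginals with the following properties.
\begin{enumerate}
\item A query algorithm makes $O(n^4\log^3(2n))$ queries of tolerance $1/5$ and,
for every $Q\in\Q$ and $c\in C$, has error at most $\epsilon$ with probability at
least $2/3$.
\item Every learner that receives $n$ labeled examples has expected error at
least $\frac12-\epsilon$ for some $Q\in\Q$ and $c\in C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $B=\lceil(n+3)\log_2(1/\epsilon)\rceil$ and $N=2^B$. Identify each
$i\in\{1,\dots,N\}$ with a string $(i_1,\dots,i_B)$ of signs. Following
\citet{GPS}, let $M_i$ be the product distribution on $\{0,1\}^N$ in which
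coordinate $i$ has mean $1/2$ and every other coordinate has mean $\epsilon$.
Apply Theorem~\ref{theorem:separation} with $\tau=1/5$, $\delta=\epsilon/(2B)$
and $n+1$ in place of $n$. The domain is $\{0,1\}^N\times(\{0,1\}^D)^B$, the
class is $C=\{c_1,\dots,c_N\}$, and
$$
\Q=\bigl\{M_i\times P_1\times\dots\times P_B~:~1\le i\le N,\
P_j\in\P_{i_j}\text{ for all }j\bigr\} .
$$

The query algorithm runs the test $O(\log B)$ times on each of the last $B$
components and takes majority votes. Each run succeeds with conditional
probability at least $2/3$, so $i$ is recovered with probability at least $2/3$.
The algorithm then asks for the probability that the label equals $x[i]$. This
probability is $1$ if $c=c_i$ and $1/2$ otherwise, and tolerance $1/5$
distinguishes the two cases. In the first case the algorithm outputs $c_i$. In
the second it outputs the constant $0$, whose error is $\epsilon$. The number of
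queries is $O(B\log B)\cdot O(n^3\log(2n)\log(1/\delta))=O(n^4\log^3(2n))$.

For the lower bound, choose $i$ uniformly. Given $i$, draw each $P_j$
independently with the law of $\mathbf P_{i_j}$, and let the target be $c_i$.
Draw $n$ training examples and one test example. By Part 2 of
Theorem~\ref{theorem:separation}, the last $B$ components of these examples are
jointly independent of $i$, the first components and the labels. We may therefore
treat them as internal randomness of the learner.

The first components form an $(n+1)\times N$ matrix. The vector
$y\in\{0,1\}^{n+1}$ of labels is uniform and independent of $i$. Let $\pi$ be the
law of a matrix with independent entries of mean $\epsilon$. Given $y$, our
matrix is obtained from a draw from $\pi$ by replacing a uniformly random column
with $y$. Its likelihood ratio with respect to $\pi$ is $K/(Np)$, where $K$ is
the number of columns equal to $y$, and $p\ge\epsilon^{n+1}$ is the probability
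under $\pi$ that a given column equals $y$. Under $\pi$, the variable $K$ is
binomial with parameters $N$ and $p$. So the likelihood ratio has mean $1$ and
variance at most $1/(Np)\le\epsilon^2$, and the conditional law of the matrix is
within total variation distance $\epsilon/2$ of $\pi$.

If the matrix were drawn from $\pi$ independently of $y$, the test label would be
a fair coin independent of the training examples and the test point. Hence the
learner mispredicts it with probability at least $\frac12-\frac\epsilon2$.
Finally, the random marginal lies outside $\Q$ with probability at most
$B\delta=\epsilon/2$. This proves Part 2.
\end{proof}

\section{Identification}
\label{section:identification}

The algorithm of Section~\ref{section:testing} learns the sign while learning
very little about the seed, and different oracles lead it to different slots. We
now show that the separation disappears if the algorithm must recover the entire
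distribution. The key step is that, under \emph{every} prior, one sample carries
a fixed fraction of the entropy of the distribution, up to an additive constant.

\begin{lemma}[Information in one sample]
\label{lemma:information}
Suppose that a query algorithm identifies $\P$ with $k\ge1$ queries of tolerance
$\tau$, and let $\Gamma=\ln(12ek)/(2\tau^2)$. Then $\ln|\P|\le2k/\tau$. Moreover,
if $\mathbf P$ is drawn from any prior $\nu$ on $\P$ and $X\sim\mathbf P$, then
$$
H(\mathbf P)\le\Gamma\cdot I(\mathbf P;X)+\ln4 .
$$
\end{lemma}

\begin{proof}
Consider the oracles that round $P(q)$ down to a multiple of $\tau$. For fixed
coins, the algorithm sees at most $(1+1/\tau)^k$ different sequences of answers,
and so it is correct on at most that many members of $\P$. Averaging over the
coins gives $\frac23|\P'|\le(1+1/\tau)^k$ for every finite $\P'\subseteq\P$. Thus
$\P$ is finite and $\ln|\P|\le2k/\tau$.

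We prove the inequality by induction on the size of the support of $\nu$. It is
trivial if the support is a single point. Otherwise we will choose a set
$A\subseteq\P$ with $0<\nu(A)<1$, and write $p=\nu(A)$ and
$W=\indicator{\mathbf P\in A}$. The induction hypothesis applies to both
conditional priors. By the chain rule,
\begin{equation}
\label{equation:chain}
H(\mathbf P)=H(W)+H(\mathbf P\mid W),\qquad
I(\mathbf P;X)=I(W;X)+I(\mathbf P;X\mid W).
\end{equation}

Case 1: Some member of $\P$ has mass greater than $1/2$. Let $A$ consist of this
member. Then
$$
H(\mathbf P)\le\ln2+(1-p)\bigl(\Gamma\cdot I(\mathbf P;X\mid W=0)+\ln4\bigr)
\le\Gamma\cdot I(\mathbf P;X)+\ln4 .
$$

Case 2: Every member has mass at most $1/2$. Let $\bar P=\Exp[\mathbf P]$, and
run the algorithm with the answers $\bar P(q)$. This run is independent of
$\mathbf P$, so it outputs $\mathbf P$ with probability at most $1/2$. Compare it
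with a second run that uses the same coins. There the oracle answers $\bar P(q)$
if this is within $\tau$ of $\mathbf P(q)$, and answers $\mathbf P(q)$ otherwise.
The second run outputs $\mathbf P$ with probability at least $2/3$. So with
probability at least $1/6$ the runs differ, and in that case the first run
contains a query with $|\mathbf P(q)-\bar P(q)|>\tau$.

By fixing the coins and taking a union bound, we find a single query $q$ for
which this inequality holds with probability at least $1/(6k)$. After replacing
$q$ by $1-q$ if necessary, the set
$$
A=\{P\in\P~:~P(q)>\bar P(q)+\tau\}
$$
has mass $p\ge1/(12k)$. Also $p<1$, since $\bar P(q)$ is the mean of
$\mathbf P(q)$. The law of $X$ given $W=1$ is at total variation distance more
than $\tau$ from $\bar P$. By Pinsker's inequality, $I(W;X)\ge2p\tau^2$.
Therefore
$$
H(W)\le p\ln(e/p)\le p\ln(12ek)\le\Gamma\cdot I(W;X) .
$$
By induction, $H(\mathbf P\mid W)\le\Gamma\cdot I(\mathbf P;X\mid W)+\ln4$.
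Adding the last two inequalities and using \eqref{equation:chain} completes the
proof.
\end{proof}

\begin{theorem}[No separation for identification]
\label{theorem:identification}
If a query algorithm identifies $\P$ with $k\ge1$ queries of tolerance $\tau$,
then $\P$ can be identified from
$$
O\left(\frac{\log(2k)\,\log(2k/\tau)}{\tau^2}\right)
$$
samples. The constant is absolute.
\end{theorem}

\begin{proof}
The domain and the family $\P$ are finite. By the minimax theorem, it suffices to
give, for each prior, an algorithm that outputs $\mathbf P$ with probability at
least $2/3$ when $\mathbf P$ is drawn from that prior.

Let $X_1,X_2,\dots$ be independent draws from $\mathbf P$, and let
$H_j=H(\mathbf P\mid X_1,\dots,X_j)$. Then
$H_j-H_{j+1}=I(\mathbf P;X_{j+1}\mid X_1,\dots,X_j)$. Apply
Lemma~\ref{lemma:information} to the posterior given $X_1,\dots,X_j$ and take
expectations. This gives $H_j\le\Gamma(H_j-H_{j+1})+\ln4$, that is,
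$$
H_{j+1}-\ln4\le\left(1-\frac1\Gamma\right)(H_j-\ln4) .
$$
We have $\Gamma>1$ and $H_0\le2k/\tau$. So after
$j=\lceil\Gamma\ln(2k/\tau)\rceil$ samples, $H_j\le1+\ln4<3$.

The quantity $H_j$ is the expected negative logarithm of the posterior mass of
$\mathbf P$. By Markov's inequality, this mass is at least $e^{-18}$ with
probability at least $5/6$. List the members of $\P$ whose posterior mass is at
least $e^{-18}$. There are at most $e^{18}$ of them.

Any two distinct members $P,P'$ of $\P$ are at total variation distance more than
$\tau$. Otherwise the exact oracle for $P$ would also be a $\tau$-oracle for
$P'$, and the algorithm would output each of them with probability at least
$2/3$. For each pair on the list, choose an event whose probabilities under the
two distributions differ by more than $\tau$. By Hoeffding's inequality,
$O(1/\tau^2)$ further samples estimate the probabilities of all these events
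within $\tau/2$, with probability at least $5/6$. If this happens and $\mathbf P$
is on the list, then $\mathbf P$ is the only listed distribution within $\tau/2$
of all the estimates. We output it.
\end{proof}

\section{Conclusion and open problems}
\label{section:conclusion}

For testing against a fixed distribution, and for exact identification, a query
algorithm with $k$ queries of tolerance $\tau$ certifies that
$\mathrm{poly}(\log k,1/\tau)$ samples suffice. We have shown that it gives no
such guarantee for testing between two families, or for learning under a family
of marginals. Three questions remain.

First, we have not determined the exponent. For constant tolerance, the largest
sample complexity of a testing problem solvable by $k$ queries lies between
$\widetilde\Omega(k^{1/3})$ and $\widetilde O(k^{1/2})$. \citet{SU} closed the
analogous gap for answering queries by accumulating one score across all stages.
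The symmetry in Lemma~\ref{lemma:hiding} needs a fresh $\theta$ at each level, so
their method does not apply directly.

Second, our query algorithm is randomized. The random index $\rho$ stops the
oracle from steering it into one of the rare slots with a large $g_\ell$. We do
not know whether the separation holds for deterministic query algorithms.

Finally, the bound for identification has one more logarithmic factor than the
bound for non-adaptive queries. It would be interesting to know whether this
factor is necessary.

\appendix
\section{Fixed null distribution}
\label{section:fixed-null}

This appendix proves the folklore bound quoted in the introduction. It shows that
neither family in Theorem~\ref{theorem:separation} can be replaced by a single
distribution.

\begin{proposition}[Fixed null distribution]
If a query algorithm tests $(\P_+,\{P_0\})$ with $k\ge1$ queries of tolerance
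$\tau$, then the same problem can be solved from $O(\log(2k)/\tau^2)$ samples.
\end{proposition}

\begin{proof}
Let $P$ be the unknown distribution. Run the algorithm with the answers $P_0(q)$.
The queries of this run are independent of the sample. By Hoeffding's inequality,
with probability at least $0.95$ all their empirical means are within $\tau/2$ of
their expectations under $P$. Output $+1$ if the run outputs $+1$, or if some
empirical mean differs from $P_0(q)$ by more than $\tau/2$. Otherwise output
$-1$.

If $P=P_0$, the output is correct with probability at least $2/3-0.05$. If
$P\in\P_+$, compare the run with one whose oracle answers $P_0(q)$ whenever this
is within $\tau$ of $P(q)$. With probability at least $2/3$, our run either
outputs $+1$ or contains a query with $|P(q)-P_0(q)|>\tau$. So the output is
again correct with probability at least $2/3-0.05$. A majority vote over a
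constant number of independent repetitions raises this to $2/3$.
\end{proof}

\end{document}
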